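# TRACKING ARBITRARY INCOMPRESSIBLE FLOWS IN NEGATIVE NORMS BY DIRICHLET CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We consider the stationary Navier-Stokes equations in a bounded domain, with fixed viscosity and fixed smooth force. The control is the velocity on the whole boundary, and its size is not restricted. We ask which desired flows can be approached by smooth solutions when the error is measured in the Hölder space $C^{-s}$ of negative order. For $s<2$, in two and three dimensions, only solutions can be approached. For $s>2$, in two dimensions, every smooth solenoidal field with zero flux through each boundary component can be approached. The exponent 2 is therefore sharp. In three dimensions we prove the same density for $s>24$ and, if there is no force and the desired field is planar, for $s>2$. We deduce when the optimal tracking error vanishes with the penalty parameter.*

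## 1. INTRODUCTION

Fix a bounded domain $\Omega\subset\mathbb R^d$, $d=2$ or $3$, with smooth boundary $\Gamma$, a viscosity $\nu>0$, and a force $\mathbf f\in C^\infty(\mathbb R^d)$. A boundary velocity $\mathbf g$ drives a steady flow through

$$-\nu\Delta\mathbf u+\mathbf u\cdot\nabla\mathbf u+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf u=0\quad\text{in }\Omega,\tag{1.1}$$

$$\mathbf u=\mathbf g\quad\text{on }\Gamma.\tag{1.2}$$

Given a desired field $\mathbf u_0$, a norm $X$ and $\alpha>0$, the tracking problem is to minimize

$$\mathcal J_\alpha(\mathbf u,\mathbf g)=\|\mathbf u-\mathbf u_0\|_X^2+\alpha\|\mathbf g\|_{H^1(\Gamma)}^2\tag{1.3}$$

subject to (1.1)-(1.2). Gunzburger, Hou and Svobodny [8] studied problems of this kind with $X=L^4(\Omega)$. They treated existence, the optimality system and its finite element approximation. That theory shows how to compute an optimal flow, but not how close to $\mathbf u_0$ a boundary control can bring it. The latter question is our subject.

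For the Stokes equations, a distributional limit of solutions is a solution. Hence only solutions can be tracked, in any norm. Since (1.1) is also elliptic, one might expect the same answer for it. We show that the answer depends on the norm. In $C^{-s}$ with $s<2$, only solutions can be tracked. If $s>2$ in the plane, or $s>24$ in space, *every* smooth solenoidal field with zero flux through each component of $\Gamma$ can be tracked. Thus, at every Reynolds number, local averages of smooth steady flows are essentially unconstrained by the momentum equation.

The exponent 2 has a simple meaning. A jet of width $h$ and speed $A$ crosses the domain before viscosity destroys it if $A\gg\nu h^{-2}$. An array of such jets with alternating directions has $C^{-s}$-norm of order $Ah^s$. For $s>2$ there are consequently arrays that cross the domain and are invisible in $C^{-s}$. We make them carry a prescribed mean flow.

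We know of no earlier density theorem of this kind for smooth steady solutions. Controllability of the evolution equations is studied in [3], [4] and [12], where the control varies in time. From Coron's return method [3] we take the idea of working near a large flow that flushes the domain. Runge theorems, such as [10] for the unsteady Stokes system, approximate fields that are already local solutions. Convex integration gives flexible weak solutions of the steady Euler [2] and Navier-Stokes [13], [19] equations. In particular, Zhao [19] obtains three-dimensional solutions that are dense in $L^q$, $q<2$. These are not in $H^1$, so they are not admissible states for (1.3).

The prototypes of our arrays are the Jeffery-Hamel flows with many sectors; see [15]. We modulate them in the manner of Whitham [18]. The division by the basic velocity in Section 3.3 is related to the quotient estimates of [9]. The negative result for $s<2$ is the easy half of the theorem, and it is a variant of the Caccioppoli arguments of [1], [14] and [17].

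Section 2 states the main theorem and proves its negative half. Sections 3 and 4 contain the constructions in two and three dimensions. Section 5 returns to the functional (1.3).

### 1.1. Notation

We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. The $L^2$-norm is $\|\cdot\|$ and the $H^k$-norm is $\|\cdot\|_k$. The average over a periodic variable $\theta$ is $\langle\cdot\rangle$.

Let $P_j$, $j\ge0$, be the Littlewood-Paley blocks. The space $C^{-s}(\mathbb R^d)=B^{-s}_{\infty,\infty}$ has the norm $\sup_j2^{-js}\|P_jv\|_{L^\infty}$. The space $C^{-s}(\Omega)$ consists of restrictions and has the quotient norm, written $\|\cdot\|_{(-s)}$. We use the following standard facts [16].

- Differentiation maps $C^{-s}$ into $C^{-s-1}$, and $L^q\subset C^{-d/q}$.
- Smooth changes of variables preserve these spaces locally.
- For $0<s<2$, multiplication by $\xi$ has norm $\lesssim\|\xi\|_{C^2}$.

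If $a(\mathbf x,\theta)$ is smooth, periodic in $\theta$, and $\langle a\rangle=0$, then

$$\|a(\mathbf x,\lambda x_d)\|_{(-s)}\le C\lambda^{-s}\qquad(\lambda\ge1,\ s>0),\tag{1.4}$$

where $C$ depends on finitely many derivatives of $a$. Indeed, write $a=\partial_\theta b$ with $\langle b\rangle=0$. Then $\lambda a(\mathbf x,\lambda x_d)=\partial_d[b(\mathbf x,\lambda x_d)]-(\partial_db)(\mathbf x,\lambda x_d)$. Iteration gives (1.4) for integer $s$, and interpolation gives the rest.

## 2. THE REACHABLE FLOWS AND AN INTERIOR ESTIMATE

By a *solution* we mean a field $\mathbf u\in H^1_{loc}(\Omega)$ that satisfies (1.1) for some pressure. Let $\mathcal V$ be the set of restrictions to $\Omega$ of smooth solenoidal fields on $\mathbb R^d$. These are the solenoidal fields in $C^\infty(\bar\Omega)$ with zero flux through each component of $\Gamma$. The flux condition is automatic if $\Gamma$ is connected.

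**THEOREM 2.1:** *Let $\nu>0$ and $\mathbf f\in C^\infty(\mathbb R^d)$ be arbitrary.*

*(i) Let $0<s<2$. A set of solutions that is bounded in $C^{-s}(\Omega)$ is bounded in $H^1_{loc}(\Omega)$. In particular, a limit of solutions in $C^{-s}(\Omega)$ is a solution.*

*(ii) Let $d=2$ and $s>2$, or $d=3$ and $s>24$. For every $\mathbf u_0\in\mathcal V$ and $\varepsilon>0$ there is a pair $(\mathbf u,p)$, smooth in a neighborhood of $\bar\Omega$, that satisfies (1.1) and*

$$\|\mathbf u-\mathbf u_0\|_{(-s)}<\varepsilon .$$

*(iii) Let $d=3$, $\mathbf f=0$ and $s>2$. The conclusion of (ii) holds for every $\mathbf u_0=(\mathbf v(x_1,x_2),0)$ with $\mathbf v$ smooth and solenoidal on $\mathbb R^2$.*

The control in (ii) and (iii) is the trace of $\mathbf u$. Part (iii) follows from the planar case of (ii), applied on a disk that contains the projection of $\bar\Omega$. It shows that the exponent in (i) is sharp in three dimensions as well.

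*Remark:* The theorem leaves open the endpoint $s=2$, and general three-dimensional targets for $2<s\le24$. We have not tried to optimize the number 24. Controls confined to a part of $\Gamma$ are not treated.

*Proof of (i):* Put $q=2+2/s>3$. We use the refined Sobolev inequality (see [11])

$$\|v\|_{L^q(\mathbb R^d)}^q\lesssim\|v\|_1^2\,\|v\|_{(-s)}^{q-2}.\tag{2.1}$$

To recall its proof, let $M$ be the maximal function of $|v|+|\nabla v|$. Then $|P_jv|\lesssim\min(2^{js}\|v\|_{(-s)},2^{-j}M)$. Summing over $j$ gives $|v|^q\lesssim M^2\|v\|_{(-s)}^{q-2}$, and (2.1) follows.

Fix a ball $B_{r_0}$ with closure in $\Omega$. Let $r_0/2\le r<R\le r_0$ and $r'=(r+R)/2$, and put $e(R)=1+\|\mathbf u\|^2_{H^1(B_R)}$. Applying (2.1) to a cutoff of $\mathbf u$ gives

$$\|\mathbf u\|_{L^q(B_{r'})}\le C(R-r)^{-k}e(R)^{1/q}.\tag{2.2}$$

Here $k$ is a fixed exponent, and $C$ depends on $\mathbf u$ only through a bound for $\|\mathbf u\|_{(-s)}$.

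Let $\xi\ge0$ be a standard cutoff, equal to 1 on $B_r$ and supported in $B_{r'}$. Bogovskii's operator [6, Ch. III] gives a field $\mathbf w$ that vanishes on $\partial B_{r'}$ and satisfies $\operatorname{div}\mathbf w=\mathbf u\cdot\nabla\xi$. Moreover, $\|\nabla\mathbf w\|_{L^t}\lesssim(R-r)^{-1}\|\mathbf u\|_{L^t(B_{r'})}$ for $t=2,3$. Testing (1.1) with $\xi\mathbf u-\mathbf w$ yields

$$\int\xi|\nabla\mathbf u|^2\lesssim(R-r)^{-1}\big(\|\nabla\mathbf u\|\,\|\mathbf u\|+\|\mathbf u\|_{L^3}^3+\|\mathbf u\|\big),$$

with norms over $B_{r'}$. By (2.2), $e(r)\le C(R-r)^{-k'}e(R)^\vartheta$, where $\vartheta=\max(\frac12+\frac1q,\frac3q)<1$. Young's inequality gives $e(r)\le\frac12e(R)+C(R-r)^{-k''}$. The iteration lemma [7, Ch. V, Lemma 3.1] then bounds $e(r_0/2)$. Finally, Rellich's theorem allows us to pass to the limit in (1.1). ∎

In proving (ii) we take $\nu=1$, after dividing $\mathbf u$ by $\nu$ and $\mathbf f$ by $\nu^2$. The equations are invariant under translations and under $\mathbf u\mapsto\rho\mathbf u(\rho\mathbf x)$, $\mathbf f\mapsto\rho^3\mathbf f(\rho\mathbf x)$. We may therefore assume that $\bar\Omega$ lies in any open set that is chosen independently of $\mathbf f$ and $\mathbf u_0$.

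## 3. THE PLANAR CONSTRUCTION

Write $x_1+ix_2=e^{x+iy}$ and $m=e^{2x}$. Let

$$Q'=(-\ell/2,\ell/2)^2,\qquad Q=(-\ell,\ell)^2,\qquad D=[-\ell,\ell]\times[-2\ell,2\ell]$$

in the variables $(x,y)$, where $\ell$ is a small absolute constant. We assume that $\bar\Omega$ corresponds to a subset of $Q'$.

Let $h$ and $\delta$ be small parameters and let $\theta=y/h$. Set

$$\nabla_h=(h\partial_x,\partial_\theta),\qquad\Delta_h=h^2\partial_x^2+\partial_\theta^2,\qquad\{\psi,\omega\}=\psi_\theta\omega_x-\psi_x\omega_\theta .$$

For $\mathbf u=(h\delta)^{-1}(\partial_2\psi,-\partial_1\psi)$, the curl of (1.1) becomes

$$\Delta_h\psi=m\omega,\qquad\{\psi,\omega\}-\delta\Delta_h\omega=h^5\delta^2f_0,\tag{3.1}$$

where $f_0(x,y)=-m\operatorname{curl}\mathbf f$. Since $Q'$ is simply connected, a solution of (3.1) gives a solution of (1.1). We shall take $h=\delta^n$, with $n\ge2$ an integer such that $n(s-2)>1$.

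### 3.1. A family of jets

Fix a smooth even function $G$ with $G'>0$ on $(0,\infty)$ and $G(t)=|t|$ for $|t|\ge1$. Let $q_E$ be the odd solution of $q''=-G'(q)$ with $q'(0)>0$ and $\frac12q'^2+G(q)=E$. For $E>1$ its amplitude is $E$ and its period is

$$T(E)=4\int_0^1\big(2(E-G(t))\big)^{-1/2}dt+4\big(2(E-1)\big)^{1/2}.$$

Since $G\le1$ on $[0,1]$, we have $T'(E)>0$ for $E>3/2$.

Put $P=T(3)$ and $\mathbb T=\mathbb R/P\mathbb Z$, and define $E(x)$ by $T(E(x))=Pe^x$. Then $E'=T/T'>0$. We take $\ell$ so small that $E\ge5/2$ for $|x|\le2\ell$. The function

$$\psi_0(x,\theta)=q_{E(x)}(e^x\theta)$$

is odd and $P$-periodic in $\theta$, and it satisfies $\partial_\theta^2\psi_0=-mG'(\psi_0)$. Its derivative $U_0=\partial_\theta\psi_0$ does not vanish where $|\psi_0|\le2$.

The operator $S=\partial_\theta^2+mG''(\psi_0)$ annihilates $U_0$. A second solution of $Sv=0$ is obtained from $\partial_Eq_E$, and it is not periodic because $T'\ne0$. Hence the kernel of $S$ on $\mathbb T$ is spanned by $U_0$.

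*Remark:* The vorticity $-G'(\psi_0)$ is constant near the lines on which the flow reverses. This removes the critical layers from the linearized problem. The widening of the jets makes $E$ vary with $x$, which gives the freedom in Lemma 3.3.

**LEMMA 3.1:** *The operator $\{\psi_0,\cdot\}$ has a linear right inverse $\mathcal R$ on $C^\infty([-\ell,\ell]\times\mathbb T)$ with the following property. If $v$ is supported in $\{|\psi_0|\le1\}$, then so is $\mathcal Rv$, and $\mathcal Rv=0$ at $x=0$.*

*Proof:* Let $\xi=1$ on $[-1,1]$, with support in $(-2,2)$. The level curves in $\{|\psi_0|<2\}$ are graphs over the $x$-interval. We integrate $\xi(\psi_0)v$ along them, starting from $x=0$.

For the remainder, note that $U_0$ vanishes only at $\theta=\pm P/4$. There $\psi_0=\pm E(x)$ and $\partial_x\psi_0\neq0$, so $\psi_0$ has no critical point. It has no closed level curve either. A contractible one would enclose a critical point, and any other would meet both lines $\theta=\pm P/4$. Every level curve therefore leaves the strip in both directions. Extend the remainder linearly to a larger strip. Cover the original strip by finitely many flow boxes that begin and end outside it, split the remainder by a partition of unity, and integrate along each box. ∎

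Call $H(t,y)$ *admissible* if it is smooth, odd in $t$, and supported in $|t|\le t_0$ for some $t_0<1$. For such $H$ put

$$\Phi_H(x,y)=\frac2{Pe^x}\int_{-1}^1tH(t,y)\big(2(E(x)-G(t))\big)^{-3/2}dt .$$

**LEMMA 3.2:** *If $H$ is admissible and $Z$ is a periodic solution of $SZ=-mH_t(\psi_0,y)$, then $\langle Z\rangle=\Phi_H$.*

*Proof:* Fix $(x,y)$ and replace $G$ by $G+\epsilon H$. Since $H$ is odd, the period function changes by $O(\epsilon^2)$. The $P$-periodic solution of $\psi_{\theta\theta}=-m(G+\epsilon H)_t(\psi)$ near $\psi_0$ therefore has energy $E(x)+O(\epsilon^2)$. Its mean is

$$\frac2{Pe^x}\int_{-E}^Et\,\big(2(E-G-\epsilon H)\big)^{-1/2}dt+O(\epsilon^2)=\epsilon\Phi_H+O(\epsilon^2).$$

The derivative of this solution with respect to $\epsilon$ differs from $Z$ by a multiple of $U_0$, and $\langle U_0\rangle=0$. ∎

**LEMMA 3.3:** *The functions $\Phi_H$, with $H$ admissible, are dense in $C(D)$.*

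*Proof:* We may multiply $H$ by polynomials in $y$, so it suffices to treat functions of $x$. Use $E$ as the variable. Suppose that a measure $\pi$ on $[E(-\ell),E(\ell)]$ annihilates all the functions $e^x\Phi_H$. Then $\int(E-a)^{-3/2}d\pi(E)=0$ for $G(0)<a<1$. By analyticity this holds for all $a<2$. Expansion at $a=-\infty$ shows that all moments of $\pi$ vanish. Hence $\pi=0$. ∎

### 3.2. Formal solutions

We seek $\psi=\Psi(x,y,y/h+c(x,y))$ and $\omega=W(x,y,y/h+c(x,y))$, with $\Psi$ and $W$ periodic in their last variable $\theta$. On such functions, $\partial_x$ and $h\partial_y$ act as the commuting operators

$$D_1=\partial_x+c_x\partial_\theta,\qquad D_2=(1+hc_y)\partial_\theta+h\partial_y .$$

They satisfy $\langle D_1v\rangle=\partial_x\langle v\rangle$ and $\langle D_2v\rangle=h\partial_y\langle v\rangle$. Put

$$\Delta_c=h^2D_1^2+D_2^2,\qquad\{\Psi,W\}_c=D_2\Psi D_1W-D_1\Psi D_2W.$$

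Modulo $h$, these reduce to $\partial_\theta^2$ and $\{\Psi,W\}$, whatever $c$ is. In this subsection the symbol $O(\cdot)$ refers to divisibility of formal series.

**PROPOSITION 3.4:** *Let $H$ be admissible and let $h=\delta^n$. There are formal power series in $\delta$, namely $\Psi$ and $W$ with coefficients in $C^\infty(D\times\mathbb T)$ and $c$ with coefficients in $C^\infty(D)$, such that*

$$\Delta_c\Psi=mW,\qquad\{\Psi,W\}_c-\delta\Delta_cW=h^5\delta^2f_0,\tag{3.2}$$

$$\Psi=\psi_0+O(\delta),\qquad c=O(\delta),\qquad\langle\Psi\rangle=h\delta\,\big(\Phi_H+O(\delta)\big).\tag{3.3}$$

*Modulo $h^5$, $W$ is locally constant on $\{|\psi_0|\ge1\}$.*

*Proof:* **Step 1: a modified system.** Treat $h$ and $\delta$ as independent indeterminates, and let $c\in C^\infty(D)$ be arbitrary. We look for series $\Psi-\psi_0$, $r$ and $\mu=\mu(x,y)$, without constant terms, such that

$$W=-(G+h\delta H)_t(\Psi,y)+r,$$

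$$\Delta_c\Psi=mW+\mu U_0,\qquad\langle\Psi U_0\rangle=0,\tag{3.4}$$

$$r=\mathcal R\big(\{\psi_0,r\}-\{\Psi,W\}_c+\delta\Delta_cW+h^5\delta^2f_0\big).\tag{3.5}$$

Equation (3.5) implies the second equation in (3.2).

Since $\{\Psi,G'(\Psi)\}_c=0$, the terms of total degree $k$ on the right of (3.5) involve only terms of lower degree of $\Psi$ and $r$. They determine the part $r_k$ of degree $k$. Then (3.4) prescribes $S\Psi_k-\mu_kU_0$ and $\langle\Psi_kU_0\rangle$, and this determines $\Psi_k$ and $\mu_k$. So there is a unique formal solution. Each of its coefficients is a finite sum of multilinear operators applied to $c$.

Induction on the degree gives three further properties.

(a) Modulo $h^5$, the argument of $\mathcal R$ is supported in $\{|\psi_0|\le1\}$. Hence, modulo $h^5$, $r$ has the same support and vanishes at $x=0$, and $W$ is locally constant on $\{|\psi_0|\ge1\}$.

(b) Modulo $h$, $\Psi$ and $W$ are independent of $c$ and $y$. They are also odd in $\theta$, because the reduced system is invariant under $(\Psi,r,\mu)(\theta)\mapsto-(\Psi,r,\mu)(-\theta)$.

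(c) For $\delta=0$ we have $r=0$.

**Step 2: $\mu=O(h^2)$.** Let $M=\langle WD_2\Psi\rangle$. Multiplying (3.4) by $D_2\Psi$ and averaging gives

$$\mu\langle U_0D_2\Psi\rangle=\tfrac h2\partial_y\langle(D_2\Psi)^2\rangle+h^2\partial_x\langle D_1\Psi D_2\Psi\rangle-mM+O(h^3).\tag{3.6}$$

Since $\{\Psi,W\}_c=D_1(WD_2\Psi)-D_2(WD_1\Psi)$, the average of the second equation in (3.2) gives

$$\partial_xM=h\partial_y\langle WD_1\Psi\rangle+O(h^2).\tag{3.7}$$

At $x=0$, properties (a) and (b) give $M=-h\partial_y\langle G(\Psi)\rangle+O(h^2)=O(h^2)$. By (3.7), $M=O(h)$ for all $x$, and so $\langle W\Psi_\theta\rangle=O(h)$. Thus $\langle WD_1\Psi\rangle=\langle W\Psi_x\rangle+O(h)$, which is independent of $y$ modulo $h$. A second use of (3.7) gives $M=O(h^2)$. Now (3.6) and (b) show that $\mu=O(h^2)$.

**Step 3: the choice of $c$.** For $\delta=0$ and modulo $h^2$, equation (3.4) reads $(1+hc_y)^2\Psi_{\theta\theta}=-mG'(\Psi)$. Its solution is

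$$\Psi=q_{\tilde E}\Big(\frac{e^x\theta}{1+hc_y}\Big),\qquad T(\tilde E)=\frac{Pe^x}{1+hc_y},\tag{3.8}$$

so that $\tilde E=E-hE'c_y$ modulo $h^2$. To the same order, $\frac12(D_2\Psi)^2+mG(\Psi)=m\tilde E$.

For $\delta=0$, property (c) gives $M=-h\partial_y\langle G(\Psi)\rangle$. Also $\langle U_0\partial_x\psi_0\rangle=0$ by parity. Therefore (3.6) shows that the coefficient of $h^2\delta^0$ in $\langle U_0^2\rangle\mu$ is

$$\square c:=\partial_x\big(\langle U_0^2\rangle c_x\big)-mE'c_{yy}.$$

This is a wave operator whose coefficients depend on $x$ only. It has a linear right inverse $\square^{-1}$ on $C^\infty(D)$: extend the right side linearly in $y$, and take zero Cauchy data at $x=0$.

Now put $h=\delta^n$ and let $c$ be a series in $\delta$. Then

$$h^{-2}\langle U_0^2\rangle\mu=\square c+\delta\mathcal N(c),$$

where $\mathcal N$ preserves congruences modulo each power of $\delta$. The equation $c=-\delta\square^{-1}\mathcal N(c)$ can be solved recursively. It gives $c=O(\delta)$ and $\mu=0$, so (3.2) holds.

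**Step 4: the mean.** Return to the double series of Step 1. The terms of $\Psi$ without a factor $h$ are odd by (b). The coefficient of $h\delta^0$ is odd by (3.8).

Since $c=O(\delta)$, the coefficient of $h\delta$ equals, up to $O(\delta)$, its value $Z$ for $c=0$. For $c=0$, property (b) shows that the only source of order $h$ in (3.4)-(3.5) is the term containing $H$. Hence the part of $r$ of order $h$ is $O(\delta^2)$, and $SZ=-mH_t(\psi_0,y)$.

All remaining terms of $\Psi$ are $O(h\delta^2)$, because $n\ge2$. Lemma 3.2 now gives (3.3). ∎

### 3.3. An estimate for the adjoint of the linearized operator

Fix $k_1\ge5$ and truncate the series at a sufficiently high order. Put

$$\psi(x,\theta)=\Psi(x,h\theta,\theta+c(x,h\theta)),\qquad\omega=m^{-1}\Delta_h\psi,\qquad U=\psi_\theta,$$

for $|x|\le\ell$ and $|\theta|\le2\ell/h$. From now on, $O(\cdot)$ denotes a uniform bound that also holds for derivatives in $(x,\theta)$. Constants may depend on $H$, $\mathbf f$, $n$ and $k_1$. Proposition 3.4 gives

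$$\psi=\psi_0+O(\delta),\qquad\{\psi,\omega\}-\delta\Delta_h\omega=h^5\delta^2f_0+O(h^{k_1}).\tag{3.9}$$

It also gives $\omega=\omega^\flat+O(h^5)$, where $\omega^\flat$ is locally constant on $\{|\psi|\ge5/4\}$.

On $\{|\psi|\le2\}$, $|U|$ is bounded below. We may therefore define smooth functions

$$K=\omega^\flat_\theta/U,\qquad\beta=\Delta_h\omega^\flat/U,$$

supported in $\{|\psi|\le5/4\}$. They satisfy $K=-G''(\psi_0)+O(\delta)$ and

$$\omega_\theta=KU+O(h^5),\qquad\omega_x=K\psi_x+\delta\beta+O(h^5),\qquad\Delta_hU=mKU+O(h^5).\tag{3.10}$$

The linearization of (3.1) about $\psi$ is

$$L\varphi=\{\psi,m^{-1}\Delta_h\varphi\}+\{\varphi,\omega\}-\delta\Delta_h(m^{-1}\Delta_h\varphi).$$

To estimate its adjoint we need a lemma on the frozen operator $S_*=-\partial_\theta^2-G''(\psi_0(0,\theta))$ on $L^2(\mathbb R)$. This operator annihilates $U_*=U_0(0,\cdot)$.

Fix a smooth $\kappa\ge0$, $\kappa\not\equiv0$, supported in a small interval about $0$ on which $U_*>0$. Fix also $\rho\in C_c^\infty(-P,P)$, equal to 1 on that interval, whose translates $\rho_k=\rho(\cdot-kP)$ sum to 1. Put $\kappa_k=\kappa(\cdot-kP)$. Let $\mathcal Z$ be the space of pairs $z=(a,\eta)$ with

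$$a=\sum_ka_k\rho_k,\quad(a_k)\in\ell^2(\mathbb Z),\qquad\eta\in H^1(\mathbb R),\quad\int\eta\kappa_k\,d\theta=0\ \text{ for all }k .$$

The map $J_*z=aU_*+\eta$ is a bijection of $\mathcal Z$ onto $H^1(\mathbb R)$. Its inverse is given by $a_k=\int(J_*z)\kappa_k\big/\int U_*\kappa_k$. In particular, $\|J_*z\|\approx\|a\|+\|\eta\|$.

**LEMMA 3.5:** *For $z\in\mathcal Z$ we have $(|S_*|J_*z,J_*z)\approx\|a_\theta\|^2+\|\eta\|_1^2$.*

*Proof:* By the Floquet decomposition, it suffices to prove this on one period, uniformly in $\tau\in[-\pi,\pi]$, for functions $v=J_*z$ with $v(\theta+P)=e^{i\tau}v(\theta)$. Then $a_k=a_0e^{ik\tau}$, and the right side is comparable to $\tau^2|a_0|^2+\|\eta\|_1^2$.

By Section 3.1, the monodromy matrix of $S_*v=0$ is a nontrivial Jordan block with eigenvalue 1. So $0$ is not an eigenvalue of $S_*$ for $\tau\ne0$. Hence both sides are comparable to $\|v\|_1^2$ when $\tau$ stays away from $0$.

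For $\tau=0$, zero is a simple periodic eigenvalue. The Hill discriminant therefore has a nonzero derivative there [5, Ch. 2]. Consequently, for small $\tau$, the eigenvalue nearest to $0$ has modulus comparable to $\tau^2$. Its eigenfunction can be taken as $e_\tau=U_*+O(\tau)$. The other eigenvalues stay away from $0$.

Write $v=be_\tau+v^\perp$, with $v^\perp$ orthogonal to $e_\tau$. The left side is comparable to $\tau^2|b|^2+\|v^\perp\|_1^2$. On one period, $a=a_0(1+O(\tau))$. Also, $a_0$ is a bounded linear functional of $v$ that takes the value $1+O(\tau)$ at $e_\tau$. It follows that

$$|a_0|\lesssim|b|+\|v^\perp\|,\qquad\|\eta\|_1\lesssim|\tau b|+\|v^\perp\|_1,$$

$$|b|\lesssim|a_0|+\|\eta\|,\qquad\|v^\perp\|_1\lesssim|\tau a_0|+\|\eta\|_1 .$$

These inequalities prove the lemma. ∎

**PROPOSITION 3.6:** *Let $\ell$ be small enough, depending only on $G$. Then, for all sufficiently small $\delta$,*

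$$\|\chi\|\lesssim h^{-5}\|L^*\chi\|\qquad\text{for all }\chi\in C_c^\infty\big(\{|x|<\ell,\ |\theta|<\ell/h\}\big).$$

*Proof:* **Step 1: a system of second order.** Put $\gamma=\nabla_h\chi$ and define $\zeta$ by

$$\{\psi,\chi\}+\delta\Delta_h\chi=-m\zeta .\tag{3.11}$$

Then $L^*\chi=\Delta_h\zeta+\{\omega,\chi\}$. By (3.10),

$$-\Delta_h\zeta+mK\zeta=-\delta(K\Delta_h\chi+\beta\chi_\theta)-L^*\chi+\mathcal E,\qquad\|\mathcal E\|\lesssim h^4\|\gamma\|.\tag{3.12}$$

For each $x$, write $\zeta=Jz:=aU+\eta$ with $z=(a,\eta)\in\mathcal Z$. This is achieved by $a_k=\int\zeta\kappa_k\big/\int U\kappa_k$. The pair $z$ is smooth, and its support lies within distance $2P$, in the variable $\theta$, of that of $\zeta$. Set

$$w(z)=(ha_x,\,h\eta_x,\,a_\theta,\,\eta_\theta,\,\eta),\qquad N=\|w(z)\|.$$

Poincaré's inequality in $x$ gives $\|a\|+\|\zeta\|\lesssim h^{-1}N$ and $\|\chi\|\lesssim h^{-1}\|\gamma\|$. Testing (3.11) with $\chi$ gives $\delta\|\gamma\|^2\lesssim\|\zeta\|\,\|\chi\|$. Hence

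$$\|\gamma\|\lesssim h^{-2}\delta^{-1}N,\qquad\|\chi\|\lesssim h^{-3}\delta^{-1}N.\tag{3.13}$$

**Step 2: a better bound inside the jets.** We claim that

$$\|\gamma\|_{L^2(|\psi|\le5/4)}+\|\gamma_x\|_{L^2(|\psi|\le5/4)}\lesssim\delta^{-1/2}N.\tag{3.14}$$

On $\{|\psi|\le2\}$ put $b=\psi_x/U$, $Y=\partial_x-b\partial_\theta$ and $\sigma=\operatorname{sign}U$. Then $Y\psi=0$, and $\sigma$ is locally constant. Divide (3.11) by $U$ and apply $\nabla_h$. This gives

$$Y\gamma+\delta U^{-1}\Delta_h\gamma=-\nabla_h\big(m(a+\eta/U)\big)+(\nabla_hb)\chi_\theta-\delta(\nabla_hU^{-1})\,\nabla_h\!\cdot\gamma .\tag{3.15}$$

The first term on the right has norm $\lesssim N$ on this set.

Let $\xi=\xi(\psi)$ be a cutoff supported in $\{|\psi|<2\}$, so that $Y\xi=0$. Test (3.15) with $-\sigma\xi^2e^{\Lambda\sigma x}\gamma$. The transport term contributes $\frac12\int(\Lambda-\sigma b_\theta)\xi^2e^{\Lambda\sigma x}|\gamma|^2$. For a large fixed $\Lambda$ we obtain

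$$\|\xi\gamma\|^2+\delta\|\xi\nabla_h\gamma\|^2\lesssim N^2+\delta\|\gamma\|^2_{L^2(\operatorname{supp}\xi)} .$$

Apply this to $4n+2$ nested cutoffs, and use (3.13) for the outermost one. The result is

$$\|\gamma\|^2+\delta\|\nabla_h\gamma\|^2\lesssim N^2\qquad\text{on }\{|\psi|\le3/2\}.\tag{3.16}$$

Now let $\xi=1$ on $\{|\psi|\le5/4\}$, with support in $\{|\psi|<3/2\}$, and put $\tilde\gamma=\xi\gamma$. By (3.15) and (3.16),

$$\|Y\tilde\gamma+\delta U^{-1}\Delta_h\tilde\gamma\|\lesssim N.$$

Integration by parts gives $|\int\sigma Y\tilde\gamma\cdot\Delta_h\tilde\gamma|\lesssim\|\nabla_h\tilde\gamma\|^2\lesssim\delta^{-1}N^2$. Testing with $\sigma\Delta_h\tilde\gamma$ therefore yields $\delta\|\Delta_h\tilde\gamma\|\lesssim N$. Hence $\|Y\tilde\gamma\|\lesssim N$. Since $\tilde\gamma_x=Y\tilde\gamma+b\tilde\gamma_\theta$, the bound (3.16) gives (3.14).

**Step 3: the left side of (3.12).** Let $z'=(a',\eta')$ be a second pair. The last relation in (3.10) gives

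$$\int(-\Delta_h\zeta+mK\zeta)\,Jz'=B(z,z')+O(h^4)\,N\,(\|a'\|+\|\eta'\|),\tag{3.17}$$

where

$$\begin{aligned}B(z,z')=\int\;&U^2\nabla_ha\cdot\nabla_ha'+\nabla_ha\cdot(U\nabla_h\eta'-\eta'\nabla_hU)\\&+\nabla_ha'\cdot(U\nabla_h\eta-\eta\nabla_hU)+\nabla_h\eta\cdot\nabla_h\eta'+mK\eta\eta'.\end{aligned}$$

Only the values of $U$ and $K$ near the support of $z$ enter here. The essential point is that $a$ and $a'$ do not appear undifferentiated. Thus $B(z,z')=\int w(z)\cdot\mathsf B\,w(z')$ for a bounded symmetric matrix $\mathsf B(x,\theta)$.

Define $B_*$ and $\mathsf B_*$ in the same way, with $U_*$ in place of $U$ and $-G''(\psi_0(0,\cdot))$ in place of $mK$. With $v=J_*z$ and $v'=J_*z'$, we have exactly

$$B_*(z,z')=\int\big[h^2(v_x,v'_x)+(S_*v,v')\big]dx .$$

Moreover,

$$|\mathsf B-\mathsf B_*|+|x\,\partial_x\mathsf B|\le\epsilon:=C_0\ell+C\delta,$$

where $C_0$ depends only on $G$.

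We choose

$$z'=2xz_x+z+z'',\qquad z''=J_*^{-1}\operatorname{sign}(S_*)J_*z .$$

Lemma 3.5 and the $L^2$-equivalence preceding it give $\|w(z'')\|\lesssim N$. By Poincaré's inequality, $\|a'\|+\|\eta'\|\lesssim h^{-1}N$.

Let $w^\circ=(ha_x,h\eta_x,0,0,0)$. Then $w(xz_x)=x\,\partial_xw(z)+w^\circ$. An integration by parts in $x$ gives

$$B(z,2xz_x+z)=2\int w(z)\cdot\mathsf Bw^\circ-\int w(z)\cdot(x\partial_x\mathsf B)\,w(z)\ \ge\ 2\|hv_x\|^2-C_1\epsilon N^2 .$$

Furthermore,

$$B(z,z'')\ge\int(|S_*|v,v)\,dx-\|hv_x\|^2-C_1\epsilon N^2 .$$

Add these inequalities and use Lemma 3.5. We obtain $B(z,z')\ge(c_1-2C_1\epsilon)N^2$, with $c_1>0$ and $C_1$ depending only on $G$. We now fix $\ell$ so that, for small $\delta$,

$$B(z,z')\ge\tfrac12c_1N^2.\tag{3.18}$$

**Step 4: the right side of (3.12).** By the definitions of $K$ and $\beta$,

$$U(K\Delta_h\chi+\beta\chi_\theta)=\nabla_h\cdot(\omega^\flat_\theta\nabla_h\chi+\chi_\theta\nabla_h\omega^\flat)-\partial_\theta(\nabla_h\omega^\flat\cdot\nabla_h\chi).$$

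Use this identity against $a'$, and integrate the term $K\eta'\Delta_h\chi$ by parts. This gives

$$\int(K\Delta_h\chi+\beta\chi_\theta)\,Jz'=\int\gamma\cdot\mathsf M\,w(z'),$$

where the matrix $\mathsf M=O(1)$ is supported in $\{|\psi|\le5/4\}$. In the term containing $x\partial_xw(z)$, move $\partial_x$ onto the other factors. By (3.14), the whole integral is $\lesssim\delta^{-1/2}N^2$.

Finally, test (3.12) with $Jz'$ and use (3.13), (3.17) and (3.18). We get

$$N^2\lesssim(\delta^{1/2}+h\delta^{-1}+h^3)N^2+h^{-1}N\|L^*\chi\|.$$

Since $h\le\delta^2$, it follows that $N\lesssim h^{-1}\|L^*\chi\|$ for small $\delta$. The second inequality in (3.13) completes the proof. ∎

### 3.4. Exact solutions

*Proof of Theorem 2.1 (ii) for $d=2$:* We return to the variables $(x,y)$. For $F\in L^2(Q)$, Proposition 3.6 shows that $L^*\chi\mapsto(F,\chi)$ is a bounded functional on $L^*C_c^\infty(Q)$. Its Riesz representative defines a linear right inverse of $L$ on $L^2(Q)$, of norm $\lesssim h^{-5}$.

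The operator $(h^4\delta)^{-1}L$ has principal part $-m^{-1}(\partial_x^2+\partial_y^2)^2$. Its other coefficients are bounded by a fixed power of $h^{-1}$. Extend data by zero from $Q'$ to $Q$ and use interior elliptic estimates. This gives a right inverse

$$L^{-1}:L^2(Q')\to H^4(Q'),\qquad\|L^{-1}\|\lesssim h^{-k_0},$$

where $k_0\ge5$ does not depend on $k_1$.

Choose $k_1=2k_0+1$, and let $\mathcal E_0=O(h^{k_1})$ be the residual in (3.9). The function $\psi+\varphi$ solves (3.1) in $Q'$ if

$$\varphi=-L^{-1}\big(\mathcal E_0+\{\varphi,m^{-1}\Delta_h\varphi\}\big).$$

The bracket is a bounded bilinear map from $H^4\times H^4$ to $L^2$, uniformly in $h$. For small $\delta$, the right side is therefore a contraction of the ball $\|\varphi\|_4\le h^{k_0+1/2}$. By elliptic regularity, the resulting solution is smooth in $Q'$.

The stream function of this flow is $(h\delta)^{-1}(\psi+\varphi)$. Apply (1.4) to $\Psi(x,y,\theta+c)-\langle\Psi\rangle$, and use (3.3). We find

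$$\big\|(h\delta)^{-1}(\psi+\varphi)-\Phi_H\big\|_{(1-s)}\lesssim h^{s-2}\delta^{-1}+\delta .$$

The right side tends to zero, because $n(s-2)>1$. By Lemma 3.3, we may choose $H$ at the outset so that $\Phi_H$ is uniformly as close as we wish to a stream function of $\mathbf u_0$. One differentiation finishes the proof. ∎

## 4. THE THREE-DIMENSIONAL CONSTRUCTION

Here the jets are the layers of a Beltrami field, whose linearized equations factor. Assume that $\bar\Omega\subset B_1$, and extend $\mathbf u_0$ solenoidally to $\mathbb R^3$. Put

$$\mathbf e(\theta)=(\cos\theta,-\sin\theta,0),\qquad\mathbf U=\mathbf e(\lambda x_3),\qquad A=\lambda^\beta,\quad24<\beta<s.$$

Then $\operatorname{curl}\mathbf U=\lambda\mathbf U$. We write $\mathbf e'=d\mathbf e/d\theta$, $\mathbf e_3=(0,0,1)$ and $\boldsymbol\omega_0=\operatorname{curl}\mathbf u_0$. Constants are independent of the large parameter $\lambda$.

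### 4.1. Reduction to a transport system

Let $\xi\in C_c^\infty(B_2)$ equal 1 on $B_1$. Define

$$\mathbf v=\frac{\cos\lambda|\mathbf x|}{4\pi|\mathbf x|}*(\xi\mathbf a),\qquad\mathcal K\mathbf a=(\operatorname{curl}+\lambda)\operatorname{curl}\mathbf v .$$

Then $(-\Delta-\lambda^2)\mathbf v=\xi\mathbf a$. Hence $\mathcal K\mathbf a$ is solenoidal, and $(\operatorname{curl}-\lambda)\mathcal K\mathbf a=\operatorname{curl}\mathbf a$ in $B_1$. The kernel is locally integrable, uniformly in $\lambda$, so $\|\mathbf v\|_{H^2(B_3)}\lesssim\|\mathbf a\|_{H^2(B_2)}$. Interior regularity and interpolation then give

$$\|\mathcal K\mathbf a\|_{H^2(B_2)}\lesssim\lambda^2\|\mathbf a\|_{H^2(B_2)}.\tag{4.1}$$

We seek $\mathbf u=\mathbf u_0+A\mathbf U+\mathbf w$, with $\mathbf w=\mathcal K\mathbf a$. Put $\mathbf j=\operatorname{curl}\mathbf a$. In $B_1$ we have

$$\operatorname{curl}\mathbf u=\boldsymbol\omega_0+\lambda(A\mathbf U+\mathbf w)+\mathbf j.$$

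Modulo gradients, $\operatorname{curl}\mathbf j$ equals $-\Delta\mathbf a$, and $\mathbf j\times\mathbf U$ equals

$$\mathcal L\mathbf a:=\mathbf U\cdot\nabla\mathbf a+\lambda\big(\mathbf e'(\lambda x_3)\cdot\mathbf a\big)\mathbf e_3 .$$

Equation (1.1) says that $\operatorname{curl}\mathbf u\times\mathbf u+\operatorname{curl}\operatorname{curl}\mathbf u-\mathbf f$ is a gradient. It therefore holds in $B_1$ if

$$A(\mathcal L\mathbf a+\mathbf F)-\Delta\mathbf a=\mathcal Q(\mathbf a),\tag{4.2}$$

where

$$\mathbf F=\boldsymbol\omega_0\times\mathbf U+\lambda\mathbf U\times\mathbf u_0+\lambda^2\mathbf U,$$

$$\mathcal Q(\mathbf a)=\mathbf f-\operatorname{curl}\boldsymbol\omega_0-\lambda\mathbf j-\lambda^2\mathbf w-\lambda\mathbf w\times\mathbf u_0-(\boldsymbol\omega_0+\mathbf j)\times(\mathbf u_0+\mathbf w).$$

**LEMMA 4.1:** *The equation $\mathcal L\mathbf a^0=-\mathbf F$ has a solution $\mathbf a^0=\sum_{k=0}^2\lambda^k\mathbf a_k(\mathbf x,\lambda x_3)$ with the following properties. The $\mathbf a_k(\mathbf x,\theta)$ are smooth, $2\pi$-periodic in $\theta$ and independent of $\lambda$. Each $\langle\mathbf a_k\rangle$ is a gradient in $B_2$.*

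*Proof:* The operator

$$I\phi(\mathbf x,\theta)=\int_0^{\mathbf e\cdot\mathbf x}\phi(\mathbf x-t\mathbf e,\theta)\,dt$$

is a right inverse of $\mathbf e(\theta)\cdot\nabla$. Use it to solve first for the horizontal part of $\mathbf a^0$, and then for the vertical part. The horizontal term of order $\lambda^2$ is parallel to $\mathbf e$, so it does not enter the vertical equation. We obtain a solution of the stated form. It remains to correct its means.

For $\phi\in C_c^\infty(\mathbb R^3)$, let $\hat\phi$ be its Fourier transform in $(x_1,x_2)$. Put

$$\phi^\sharp(\mathbf x,\theta)=\frac1{2\pi}\operatorname{Re}\int_0^\infty\hat\phi(t\mathbf e',x_3)\,e^{it\mathbf e'\cdot\mathbf x}\,t\,dt .$$

This function is smooth, and $\mathbf e\cdot\nabla\phi^\sharp=0$. Fourier inversion in polar coordinates gives $\langle\phi^\sharp\rangle=\phi$.

For $\phi_1,\phi_2\in C_c^\infty$, consider the field $\nabla\phi_1^\sharp\times\mathbf e_3+\phi_2^\sharp\mathbf e_3$. It is orthogonal to $\mathbf e'$ and constant in the direction $\mathbf e$, so $\mathcal L$ annihilates it. Its mean is $\nabla\phi_1\times\mathbf e_3+\phi_2\mathbf e_3$. By the Helmholtz decomposition in horizontal planes, every smooth field has this form in $B_2$, modulo a gradient. We subtract the appropriate field from each $\mathbf a_k$. ∎

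**LEMMA 4.2:** *For large $\lambda$ there is a linear map $\mathcal G:H^1(\mathbb R^3)\to H^2(\mathbb R^3)$, of norm $\lesssim\lambda^2A^{-1/2}$, such that $(A\mathcal L-\Delta)\mathcal G\boldsymbol\phi=\boldsymbol\phi$ in $B_1$.*

*Proof:* Let $\vartheta$ be $\mathbf U\cdot\mathbf x$ multiplied by a fixed cutoff that equals 1 on $B_2$. Then $\vartheta$ and $\mathbf U\cdot\nabla\vartheta$ are bounded, $|\nabla\vartheta|\lesssim\lambda$, and $\mathbf U\cdot\nabla\vartheta=1$ on $B_2$. Choose a smooth $\sigma\ge0$, independent of $\lambda$, that vanishes on $B_1$ and equals a large constant outside $B_2$. We can then arrange that $\mathbf U\cdot\nabla\vartheta+\sigma\ge1$ everywhere.

Consider the scalar equation $A(\mathbf U\cdot\nabla+\sigma)b-\Delta b=\phi$ on $\mathbb R^3$. Since $A\gg\lambda^2$, it is coercive when tested with $e^{-2\vartheta}b$. It thus has a unique solution, and

$$A\|b\|+A^{1/2}\|\nabla b\|\lesssim\|\phi\|.$$

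Differentiate the equation, first by $\partial_1$ and $\partial_2$, and then by $\lambda^{-1}\partial_3$. At each stage the commutators are bounded by quantities already estimated. So the same inequality holds in the norm

$$\|b\|_*=\|b\|+\|\partial_1b\|+\|\partial_2b\|+\lambda^{-1}\|\partial_3b\|.$$

The system $A(\mathcal L+\sigma)\mathbf b-\Delta\mathbf b=\boldsymbol\phi$ is triangular. Its vertical equation has the extra source $-A\lambda\,\mathbf e'\cdot\mathbf b$, whose $*$-norm is $\lesssim\lambda\|\boldsymbol\phi\|_*$. Hence $\|\mathbf b\|_*+\|\nabla\mathbf b\|_*\lesssim\lambda A^{-1/2}\|\boldsymbol\phi\|_1$. Passing to the $H^2$-norm costs one more factor $\lambda$. ∎

### 4.2. Exact solutions

*Proof of Theorem 2.1 (ii) for $d=3$:* With $\mathbf a=\mathbf a^0+\mathbf b$, equation (4.2) holds in $B_1$ if

$$\mathbf b=\mathcal G\big[\xi\big(\mathcal Q(\mathbf a^0+\mathbf b)+\Delta\mathbf a^0\big)\big].\tag{4.3}$$

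Let $\|\mathbf b\|_2\le1$. On $B_2$ we have $\|\mathbf a\|_2\lesssim\lambda^4$ and $\|\Delta\mathbf a^0\|_1\lesssim\lambda^5$. By (4.1), $\|\mathbf w\|_2\lesssim\lambda^6$. Multiplication is bounded from $H^1\times H^2$ to $H^1$. Therefore $\|\mathcal Q(\mathbf a)\|_1\lesssim\lambda^{10}$, and the Lipschitz constant of $\mathcal Q$ on this ball is $\lesssim\lambda^6$.

Since $\lambda^{12}A^{-1/2}\to0$, the right side of (4.3) is a contraction of the unit ball of $H^2$ for large $\lambda$. We obtain a solution $\mathbf u\in H^2(B_1)$ of (1.1). It is smooth in $B_1$.

By (1.4), $\|A\mathbf U\|_{(-s)}\lesssim\lambda^{\beta-s}\to0$. To estimate $\mathbf w$, iterate the identity $\lambda\mathbf w=\operatorname{curl}\mathbf w-\operatorname{curl}\mathbf a$. In $\Omega$ this gives

$$\mathbf w=\lambda^{-7}\operatorname{curl}^7\mathbf w-\sum_{k=1}^7\lambda^{-k}\operatorname{curl}^k(\mathbf a^0+\mathbf b).$$

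The curl annihilates the means $\langle\mathbf a_i\rangle$, so (1.4) gives $\|\operatorname{curl}^k\mathbf a^0\|_{(-s)}\lesssim\lambda^{2+k-s}$. Also $\|\mathbf b\|_{L^\infty}\lesssim1$ and $\|\mathbf w\|_{L^\infty}\lesssim\lambda^6$. Hence $\|\mathbf w\|_{(-s)}\lesssim\lambda^{-1}$, and $\|\mathbf u-\mathbf u_0\|_{(-s)}\to0$. ∎

## 5. THE TRACKING FUNCTIONAL

Let $\mathcal U_{ad}$ be the set of pairs $(\mathbf u,\mathbf g)\in H^1(\Omega)\times H^1(\Gamma)$ that satisfy (1.1)-(1.2). It is nonempty, since a solution exists for $\mathbf g=0$ [6, Ch. IX].

**THEOREM 5.1:** *Let $\mathbf u_0\in\mathcal V$. Let $X$ be $L^q(\Omega)$ with $2\le q\le4$, or $C^{-s}(\Omega)$ with $s\ge1$. For each $\alpha>0$, the functional (1.3) has a minimizer $(\mathbf u_\alpha,\mathbf g_\alpha)$ in $\mathcal U_{ad}$. Moreover:*

*(i) Suppose that $X=L^q(\Omega)$, or that $X=C^{-s}(\Omega)$ with $s<2$. If $\mathbf u_0$ is not a solution of (1.1), then $\inf_\alpha\|\mathbf u_\alpha-\mathbf u_0\|_X>0$.*

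*(ii) Suppose that $X=C^{-s}(\Omega)$, with $d=2$ and $s>2$, or with $d=3$ and $s>24$. Then $\mathcal J_\alpha(\mathbf u_\alpha,\mathbf g_\alpha)\to0$ as $\alpha\to0$. In particular, $\mathbf u_\alpha\to\mathbf u_0$ in $X$.*

*Proof:* Along a minimizing sequence, $\mathbf u$ is bounded in $X$ and $\mathbf g$ is bounded in $H^1(\Gamma)$. Subtract from $\mathbf u$ a solenoidal extension of $\mathbf g$ that is bounded in $H^1(\Omega)$, and call the difference $\mathbf v$. Testing (1.1) with $\mathbf v$ gives

$$\|\nabla\mathbf v\|^2\le C\big(1+\|\mathbf v\|_{L^4}^2\big).$$

The embedding $H^1\subset L^4$ is compact, and $L^4\subset X$ continuously. Ehrling's lemma therefore gives $\|\mathbf v\|_{L^4}\le\epsilon\|\nabla\mathbf v\|+C_\epsilon\|\mathbf v\|_X$ for every $\epsilon>0$. So the sequence is bounded in $H^1(\Omega)$. By compactness and weak lower semicontinuity, a weak limit is a minimizer.

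In case (i), $X$ embeds in $C^{-s}(\Omega)$ for some $s<2$, and the claim follows from Theorem 2.1 (i).

In case (ii), let $\mathbf u$ be the flow given by Theorem 2.1 (ii). It is admissible, with $\mathbf g=\mathbf u|_\Gamma$. Comparison with it gives $\limsup_{\alpha\to0}\mathcal J_\alpha(\mathbf u_\alpha,\mathbf g_\alpha)\le\varepsilon^2$, and $\varepsilon$ is arbitrary. ∎

*Remark:* The existence proof also covers $X=L^2(\Omega)$, a case left aside in [8, Section 5]. In case (ii), if $\mathbf u_0$ is not a solution, then $\|\mathbf g_\alpha\|_{H^1(\Gamma)}\to\infty$. Otherwise the same estimate would give a subsequence of $\mathbf u_\alpha$ that is bounded in $H^1(\Omega)$, and its limit $\mathbf u_0$ would solve (1.1). Large controls are thus unavoidable.

## REFERENCES

[1] D. CHAE and J. WOLF, *On Liouville type theorem for the stationary Navier-Stokes equations.* Calc. Var. Partial Differential Equations 58, Paper 111, 2019.

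[2] A. CHOFFRUT and L. SZÉKELYHIDI Jr., *Weak solutions to the stationary incompressible Euler equations.* SIAM J. Math. Anal. 46, 4060-4074, 2014.

[3] J.-M. CORON, *On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions.* ESAIM Control Optim. Calc. Var. 1, 35-75, 1996.

[4] J.-M. CORON, F. MARBACH and F. SUEUR, *Small-time global exact controllability of the Navier-Stokes equation with Navier slip-with-friction boundary conditions.* J. Eur. Math. Soc. 22, 1625-1673, 2020.

[5] M. S. P. EASTHAM, *The Spectral Theory of Periodic Differential Equations.* Scottish Academic Press, Edinburgh, 1973.

[6] G. P. GALDI, *An Introduction to the Mathematical Theory of the Navier-Stokes Equations. Steady-State Problems.* Second edition, Springer, New York, 2011.

[7] M. GIAQUINTA, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton University Press, Princeton, 1983.

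[8] M. D. GUNZBURGER, L. S. HOU and Th. P. SVOBODNY, *Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with Dirichlet controls.* RAIRO Modél. Math. Anal. Numér. 25, 711-748, 1991.

[9] Y. GUO and S. IYER, *Validity of steady Prandtl layer expansions.* Comm. Pure Appl. Math. 76, 2023.

[10] M. HIGAKI and F. SUEUR, *A Runge-type approximation theorem for the 3D unsteady Stokes system.* arXiv:2408.17228.

[11] M. LEDOUX, *On improved Sobolev embedding theorems.* Math. Res. Lett. 10, 659-669, 2003.

[12] J. LIAO, Q. LÜ, Y. WANG and P. ZHANG, *Small time global controllability of Navier-Stokes equations.* arXiv:2612.24492.

[13] X. LUO, *Stationary solutions and nonuniqueness of weak solutions for the Navier-Stokes equations in high dimensions.* Arch. Ration. Mech. Anal. 233, 701-747, 2019.

[14] G. SEREGIN, *Liouville type theorem for stationary Navier-Stokes equations.* Nonlinearity 29, 2191-2195, 2016.

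[15] V. ŠVERÁK, *On Landau's solutions of the Navier-Stokes equations.* J. Math. Sci. 179, 208-228, 2011.

[16] H. TRIEBEL, *Theory of Function Spaces.* Birkhäuser, Basel, 1983.

[17] T.-P. TSAI, *Liouville type theorems for stationary Navier-Stokes equations.* arXiv:2005.09691.

[18] G. B. WHITHAM, *Linear and Nonlinear Waves.* Wiley, New York, 1974.

[19] X. ZHAO, *Compactly supported finite-energy stationary solutions of the three-dimensional Navier-Stokes equations.* arXiv:2608.17383.
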